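# Nearly Memory-Optimal Online Robust Principal Component Analysis Via a Fixed Compressive Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive online robust principal component analysis (CORPCA) separates each video frame into foreground and background using a small summary of the past. We ask how well the batch objective can be approximated, on arbitrary data, by any method that carries $S$ bits from one frame to the next. For frames of $n$ pixels, between $n$ and polynomially many frames, and outputs bounded at the scale of the pixel range, the best factor is $(n^2/S)^{1/4}n^{\pm o(1)}$ for all $n\le S\le n^2$. It is attained by a variant of CORPCA that takes about $\sqrt S$ fixed Gaussian measurements per frame and stores its low-rank prior in the measurement domain. The lower bound holds even for methods that see every pixel. The upper bound rests on a null space inequality for the nuclear norm. For unbounded outputs, we show that the exponent lies between $1/5$ and $1/4$.**

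***Index Terms*—Robust PCA, compressed sensing, low-rank model, memory, competitive ratio.**

ROBUST principal component analysis (RPCA) splits a data matrix $M\in\mathbb R^{n\times T}$ into a sparse foreground $X$ and a low-rank background $M-X$. Principal component pursuit (PCP) [2] does so by minimizing

$$H(M,X)=\|M-X\|_*+\lambda\|X\|_1, \tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. This requires the whole video.

The CORPCA method of Luong *et al.* [1] processes one frame $f_t$ at a time, from measurements $y_t=\Phi f_t$. Its basic step is

$$\min_{x,v}\ \|[B_{t-1}\ v]\|_*+g(x)\quad\text{s.t.}\quad y_t=\Phi(x+v). \tag{2}$$

Here $B_{t-1}\in\mathbb R^{n\times d}$ summarizes the earlier backgrounds, and the $n$-$\ell_1$ penalty $g$ compares $x$ with a few earlier foregrounds. Although the measurements are compressed, these priors are stored at full resolution, and memory is saved by limiting their number. This suggests a question: *how much does a memory budget cost in the objective (1), and what is the best way to spend it?*

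**Problem definition.** Let $M=[f_1\cdots f_T]\in[-1,1]^{n\times T}$ be arbitrary, and let $\lambda=1/\sqrt n$, the value used in [1]. A foreground is *admissible* if its entries lie in $[-2,2]$. This holds whenever the background is itself an image. Let $\mathrm{OPT}(M)$ be the minimum of (1) over admissible $X$.

At time $t$, an *$S$-bit separator* reads $f_t$ and an $S$-bit state. It then outputs an admissible $\hat x_t$ and a new state. It may use $t$, a read-only random string independent of $M$, and unlimited temporary workspace. It is *$\rho$-competitive* if

$$\mathbb E\,H(M,\hat X)\le\rho\,\mathrm{OPT}(M)+1\quad\text{for every }M. \tag{3}$$

We write $\rho(n,T,S)$ for the infimum of the achievable factors. The model includes compressive methods with fixed or varying projections, and any use of priors that fits in the state. A random projection is part of the read-only string.

**Relation to prior work.** Recovery guarantees for batch and compressive PCP [2], [3] require incoherence and conditions on the sparse support. Online guarantees use a subspace model [4], [5] or independent samples [6], and [5] has nearly optimal memory within its model. The measurement bound of [1] assumes that the background error is already small. None of these results compares an online output with the PCP optimum on arbitrary data.

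Worst-case memory bounds are known for matrix sketching without a sparse term [7], and competitive ratios are known for online matrix factorization [9]. The closest result we know is that of Li and Woodruff [8], who estimate the *value* of a nuclear norm within a factor $\rho$ in $\tilde O(n^2/\rho^4)$ space. Their embedding applies to a matrix fixed independently of the sketch. A separator must output a decomposition, whose error matrix depends on the sketch. We therefore need a uniform inequality, and a lower bound that covers nonlinear uses of memory.

Several of our tools come from elsewhere. Volume preservation by random projections is due to Magen and Zouzias [10]. A logarithmic bound of the type (9) below appears in Xie *et al.* [11]. Bounding a bias by mutual information follows Russo and Zou [12], and the Rademacher argument in Appendix D follows Srebro and Shraibman [13].

**Contributions.** We prove that, for $n\le S\le n^2$ and $n\le T\le n^{O(1)}$,

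$$\Big(\frac{n^2}{S}\Big)^{1/4}e^{-O(\sqrt{\log n})}\ \le\ \rho(n,T,S)\ \le\ \Big(\frac{n^2}{S}\Big)^{1/4}O(\log^{7/4}n). \tag{4}$$

In particular, the memory of $d$ stored frames buys a factor $(n/d)^{1/4}n^{\pm o(1)}$. This factor is achieved with about $\sqrt{nd}$ measurements per frame, and access to the remaining data does not improve the exponent.

**Outline.** Section I collects known tools. Section II presents the null space inequality, and Section III gives the algorithm and its guarantee. Section IV states the lower bounds, and Section V concludes. The longer proofs are in the appendices.

## I. Background

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants that may change between lines. We assume throughout that $n$ is sufficiently large. We use four standard facts.

1. *Entropy inequality* [18]. For distributions $P,Q$ and bounded $Y$, we have $\mathbb E_PY\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$.

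2. *Matrix Chernoff bound* [15]. Let $W$ have independent columns $w_t\in\mathbb R^n$, with $\|w_t\|^2\le R$ and $\|\sum_t\mathbb E w_tw_t^{\mathrm T}\|\le R$. Then $\Pr(\|W\|^2\ge uR)\le n(e/u)^u$ for $u\ge e$.

3. *Random signs* [16]. Let an $n\times n$ zero-one matrix have at most $k$ ones in every row and column. After its entries receive independent random signs, its expected operator norm is at most $C(\sqrt k+\sqrt{\log n})$.

4. *Symmetrization and contraction* [17]. Let $\xi_i$ be independent Bernoulli$(\kappa)$ variables and $\varepsilon_i$ independent random signs. If $\varphi$ is 1-Lipschitz with $\varphi(0)=0$ and $\mathcal Y$ is bounded, then
$$\mathbb E\sup_{Y\in\mathcal Y}\sum_i(\xi_i-\kappa)\varphi(Y_i)\le2\,\mathbb E\sup_{Y\in\mathcal Y}\sum_i\varepsilon_i\xi_iY_i.$$

## II. Nuclear Norm Control from Compressive Measurements

### A. Problem Statement

Let $m$ be a multiple of 8 with $C\log n\le m\le n$, and let $\Phi\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries. Define

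$$H_\Phi(M,X)=\|\Phi(M-X)\|_*+\lambda\|X\|_1,\qquad \Gamma=\sqrt{\frac nm\log\frac{en}{m}}.$$

The objective $H_\Phi$ can be evaluated from the measurements. We want a small value of $H_\Phi$ to imply a small value of $H$.

The usual robust null space property [14] controls each column of an error matrix. Passing from such bounds to the nuclear norm can lose a factor $\sqrt n$. To avoid this loss, we use the fact that $\Phi$ also preserves the volumes spanned by sparse vectors.

### B. The Proposed Inequality

**Theorem II.1.** *There is an event $\mathcal E$ of probability at least $1-3e^{-m/16}$ on which the columns of $\Phi$ have norm at most 2 and, for every $T$ and every $E\in\mathbb R^{n\times T}$,*

$$\|E\|_*\le C\sqrt{\frac nm}\,\|\Phi E\|_*+C\sqrt{\frac{\log(en/m)}{m}}\,\|E\|_1. \tag{5}$$

*Proof:* See Appendix A. ∎

**Corollary II.2.** *On $\mathcal E$, all $M,X,X^*$ satisfy*

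$$H(M,X)\le H(M,X^*)+C\Gamma\big(H_\Phi(M,X)+H_\Phi(M,X^*)\big). \tag{6}$$

*For fixed $M$ and $X^*$, we also have $\mathbb E[H_\Phi(M,X^*)\mid\mathcal E]\le2H(M,X^*)$.*

*Proof:* Write $M-X=(M-X^*)+E$ with $E=X^*-X$. Then (5) and the triangle inequality give (6). If $M-X^*$ has singular values $\sigma_i$ and left singular vectors $a_i$, then $\|\Phi(M-X^*)\|_*\le\sum_i\sigma_i\|\Phi a_i\|$. The second claim follows from $\mathbb E\|\Phi a_i\|\le1$ and $\Pr(\mathcal E)\ge1/2$. ∎

Hence batch minimization of $H_\Phi$ approximates PCP within a factor $O(\Gamma)$, with no assumption on rank, incoherence or support.

## III. The Proposed Method

### A. The Objective Function

We evaluate the nuclear norm in (2) after projection, and take $g(x)=\lambda\|x\|_1$. The prior is now an $m\times m$ Gram matrix $G_{t-1}$, which is never truncated. At time $t$ we solve the convex problem

$$\hat x_t\in\arg\min_{\|x\|_\infty\le2}\ \Big\|\big[G_{t-1}^{1/2}\ \ \ y_t-\Phi x\big]\Big\|_*+\lambda\|x\|_1. \tag{7}$$

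### B. The Algorithm

**Algorithm 1: Measurement-domain CORPCA.**

*Initialization.* Draw $\Phi$ conditionally on $\mathcal E$. Set $\delta=(nT)^{-8}$ and $G_0=\delta I_m$.

*For $t=1,\dots,T$:*

1. Acquire $y_t=\Phi f_t$, and output $\hat x_t$ from (7).
2. Set $z_t=y_t-\Phi\hat x_t$ and $A_t=G_{t-1}+z_tz_t^{\mathrm T}$.
3. Round each entry of $A_t$ down to a multiple of $\delta$, add $m\delta I_m$, and store the result as $G_t$.

### C. Performance Guarantees

**Theorem III.1.** *Algorithm 1 stores $O(m^2\log(nT))$ bits and is $C\,\Gamma\log(nT)$-competitive. The same holds if admissibility is dropped from both (7) and the definition of $\mathrm{OPT}$.*

*Proof:* See Appendix B. ∎

Taking $m$ of order $\sqrt{S/\log(nT)}$ gives the upper bound in (4).

## IV. Lower Bounds on the Memory

### A. Admissible Outputs

**Theorem IV.1.** *For $T\ge n$ and $n\le S\le n^2$,*

$$\rho(n,T,S)\ge(n^2/S)^{1/4}e^{-C\sqrt{\log n}}.$$

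*Proof:* See Appendix C. ∎

The hard video switches among many scenes, each containing pixels at all amplitude scales. The largest scale is foreground and must be removed. The smallest scale is dense background and must be kept. A separator that has forgotten the scene cannot reliably distinguish adjacent scales, so it must act nonlinearly somewhere between them. The background is built so that this nonlinearity destroys its low rank.

### B. Unrestricted Outputs

The preceding proof uses the bound on the output amplitude. Without it, we obtain a smaller exponent.

**Theorem IV.2.** *Let $T\ge n$ and $n\le S\le cn^2$. Any $S$-bit separator satisfying (3) has $\rho\ge c(n^2/S)^{1/5}$, even if its outputs may be arbitrary real vectors and the pixels take values in $\{0,\pm1\}$.*

*Proof:* See Appendix D. ∎

## V. Conclusion

We determined the tradeoff between memory and the PCP objective up to subpolynomial factors. A fixed projection, with the full Gram matrix of the projected backgrounds as the prior, attains the optimal exponent $1/4$. These guarantees concern the objective on worst-case data and do not assert recovery of a planted foreground. For unbounded outputs, the gap between the exponents $1/5$ and $1/4$ remains open.

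## Appendix A: The Null Space Inequality

***Proof of Theorem II.1:***

*1) The event.* Let $s=\lfloor cm/\log(en/m)\rfloor\ge1$ and $\mathcal P=\{a\in\mathbb Z^n:\|a\|_1\le s\}$. For small enough $c$,

$$|\mathcal P|\le\binom{2n+s}{s}\le(3en/s)^s\le e^{m/16}.$$

Let $\mathcal E$ be the event that $\|\Phi a\|\le2\|a\|$ for all $a\in\mathcal P$, and that

$$\mathrm{vol}(\Phi a_1,\dots,\Phi a_k)\ge4^{-k}\,\mathrm{vol}(a_1,\dots,a_k)$$

for all $k\le m/2$ and all $a_1,\dots,a_k\in\mathcal P$. Here vol is the $k$-dimensional volume of the spanned parallelepiped. Since $\mathcal P$ contains the standard basis, the columns of $\Phi$ have norm at most 2 on $\mathcal E$.

Each norm condition fails with probability at most $e^{-m/2}$. For linearly independent $a_i$, the squared volume ratio is a product of independent variables $\chi^2_\nu/m$, with $\nu=m-k+1,\dots,m$. For $\theta=m/8$,

$$\mathbb E(\chi_\nu^2/m)^{-\theta}=\prod_{j=1}^{\theta}\frac m{\nu-2j}\le4^\theta.$$

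By Markov's inequality, each volume condition fails with probability at most $4^{-km/8}$. A union bound gives $\Pr(\mathcal E^c)\le3e^{-m/16}$.

*2) Lattice columns.* Suppose that the columns of $Q$ are real multiples of vectors in $\mathcal P$, and that $\operatorname{rank}Q\le R$ with $R\ge m$. We claim that, on $\mathcal E$,

$$\|Q\|_*\le14\sqrt{R/m}\,\|\Phi Q\|_*. \tag{8}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Q$, and let $V_j(Q)$ be the $j$th elementary symmetric polynomial in their squares. This equals the sum of the squared volumes of all sets of $j$ columns. With $Y=4\Phi Q$ and $k=m/2$, we therefore have $V_j(Q)\le V_j(Y)$ for $j\le k$. Thus, for $\tau>0$,

$$\prod_{i\le k}(1+\sigma_i^2/\tau^2)\le\sum_{j=0}^kV_j(Q)\tau^{-2j}\le\det(I+YY^{\mathrm T}/\tau^2).$$

Take logarithms and use $\int_0^\infty\log(1+\sigma^2/\tau^2)\,d\tau=\pi\sigma$. This gives $\sum_{i\le k}\sigma_i\le\|Y\|_*$.

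For the remaining singular values,

$$\Big(\sum_{i>k}\sigma_i^2\Big)^k\le k!\,V_k(Q)\le k!\,V_k(Y)\le k!\Big(\frac{\|Y\|_*^k}{k!}\Big)^2.$$

For the first inequality, expand $k!V_k(Q)$ over ordered tuples of distinct indices. At each choice, the unused $\sigma_i^2$ sum to at least $\sum_{i>k}\sigma_i^2$. For the last, bound a sum of squares by the square of the sum.

It follows that $\sum_{i>k}\sigma_i^2\le(e/k)\|Y\|_*^2$. By Cauchy–Schwarz, $\|Q\|_*\le(1+\sqrt{2eR/m})\|Y\|_*$, which proves (8).

*3) General columns.* Order the columns $e_t$ of $E$ so that $b_t=\|e_t\|_1$ is nonincreasing, and append zero columns as needed. For $b_t>0$, round $se_t/b_t$ toward zero to obtain a vector in $\mathcal P$.

The remainder has $\ell_\infty$ norm at most 1 and $\ell_1$ norm at most $s$. It is therefore a convex combination of $s$-sparse vectors in $\{0,\pm1\}^n$, all of which lie in $\mathcal P$. Rescaling gives $E=Q+\Delta$, where the columns of $Q$ are multiples of vectors in $\mathcal P$ and

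$$\|\Delta_t\|\le b_t/\sqrt s,\qquad\|\Phi\Delta_t\|\le2b_t/\sqrt s.$$

In particular, $\|\Delta\|_*\le\|E\|_1/\sqrt s$. By (8), the first $m$ columns of $Q$ have nuclear norm at most $14\|\Phi E\|_*+28\|E\|_1/\sqrt s$.

For any group $I$ of columns with $\operatorname{rank}Q_I\le R$ and $R\ge m$, combine (8) with $\|\Phi\Delta_I\|_*\le\sqrt m\|\Phi\Delta_I\|_F$ to get

$$\|Q_I\|_*\le14\sqrt{R/m}\,\|\Phi E\|_*+\frac{28}{\sqrt s}\Big(R\sum_{t\in I}b_t^2\Big)^{1/2}.$$

Apply this to $I=(R,2R]$ for each $R\in\{m,2m,4m,\dots\}$ below $n$. The last square root is at most $Rb_R\le2\sum_{R/2<t\le R}b_t$, and these bounds sum to at most $2\|E\|_1$.

Treat all remaining columns as one group with $R=n$. They satisfy $b_t\le\|E\|_1/n$, so the last square root is at most $\|E\|_1$.

The factors $\sqrt{R/m}$ sum to $O(\sqrt{n/m})$. Adding all contributions proves (5). ∎

## Appendix B: Analysis of Algorithm 1

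***Proof of Theorem III.1:***

*1) Memory.* Comparing $\hat x_t$ with $x=f_t$ in (7) gives $\|\hat x_t\|_1\le\|f_t\|_1\le n$. Hence $\|z_t\|\le4n$. The rounding error has operator norm at most $m\delta$, so

$$A_t\preceq G_t\preceq A_t+2m\delta I.$$

Put $Z=[z_1\cdots z_T]$, $\eta^2=3mT\delta$ and $R^2=17n^2T$. Then

$$A_t\preceq G_t\preceq G_T\preceq ZZ^{\mathrm T}+\eta^2I\preceq R^2I.$$

Every stored entry is thus a multiple of $\delta$ of magnitude at most $R^2$, and takes $O(\log(nT))$ bits.

*2) Optimality.* The nuclear norm in (7) equals $\operatorname{tr}(G_{t-1}+zz^{\mathrm T})^{1/2}$ at $z=y_t-\Phi x$. Its gradient at $z_t$ is $u_t=A_t^{-1/2}z_t$. Let $X^*$ attain $\mathrm{OPT}(M)$, and put $Z^*=\Phi(M-X^*)$. First-order optimality gives

$$\langle u_t,z_t\rangle+\lambda\|\hat x_t\|_1\le\langle u_t,z_t^*\rangle+\lambda\|x_t^*\|_1.$$

The inverse square root reverses the semidefinite order. Therefore

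$$\sum_t\langle u_t,z_t\rangle\ge\operatorname{tr}\big[(ZZ^{\mathrm T}+\eta^2I)^{-1/2}ZZ^{\mathrm T}\big]\ge\|Z\|_*-m\eta.$$

With $U=[u_1\cdots u_T]$, we obtain

$$H_\Phi(M,\hat X)\le\|U\|\,\|Z^*\|_*+\lambda\|X^*\|_1+m\eta.$$

*3) The norm of $U$.* We have $U=\frac2\pi\int_0^\infty U(\tau)\,d\tau$, where $U(\tau)$ has columns $u_t(\tau)=(A_t+\tau^2I)^{-1}z_t$. The Sherman–Morrison formula and $A_t\preceq G_t$ give

$$\begin{aligned}u_t(\tau)u_t(\tau)^{\mathrm T}&\preceq(G_{t-1}+\tau^2I)^{-1}-(A_t+\tau^2I)^{-1}\\&\preceq(G_{t-1}+\tau^2I)^{-1}-(G_t+\tau^2I)^{-1}.\end{aligned}$$

Summing over $t$ yields $\|U(\tau)\|^2\le(\delta+\tau^2)^{-1}-(R^2+\tau^2)^{-1}$. Consequently,

$$\|U\|\le\frac2\pi\Big(\int_0^R\frac{d\tau}{\sqrt{\delta+\tau^2}}+\int_R^\infty\frac{R\,d\tau}{\tau^2}\Big)\le C\log(nT). \tag{9}$$

Thus $H_\Phi(M,\hat X)\le C\log(nT)H_\Phi(M,X^*)+m\eta$. Corollary II.2 now gives (3), because $C\Gamma m\eta\le1$. Every step remains valid when the constraint is removed from both problems. ∎

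## Appendix C: Lower Bound for Admissible Outputs

Both lower bounds use a random video with $n$ frames, padded with zero frames if $T>n$. It suffices to bound the expected cost of every deterministic separator, since we can then average over the random string.

**Supporting result.** Let $\Theta_1,\dots,\Theta_r$ be independent finite random variables, called scenes. At time $t$, draw a uniform index $j_t$ and fresh auxiliary randomness. From $\Theta_{j_t}$ and that randomness, form a vector $\zeta^t$ whose coordinates, unconditionally, are independent copies of a finite random variable $\zeta$. Set $M_{it}=F(\zeta_i^t)$ for a fixed function $F$.

**Lemma C.1.** *For a bounded function $\psi$, let $\Lambda(x,k)=\log\mathbb E[e^{\psi(x,\zeta)}\mid F(\zeta)=k]$. Every deterministic $S$-bit separator satisfies*

$$\mathbb E\sum_i\psi(\hat X_{it},\zeta_i^t)\le\frac Sr+\mathbb E\sum_i\Lambda(\hat X_{it},M_{it}).$$

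*Proof:* Let $\mu$ be the state before time $t$. Independence of the scenes gives $\sum_jI(\mu;\Theta_j)\le S$. By the chain rule and data processing,

$$I(\mu;\zeta^t\mid f_t)\le I(\mu;\zeta^t)\le\frac1r\sum_jI(\mu;\Theta_j)\le\frac Sr.$$

Fix $(\mu,f_t)$, which fixes $\hat x_t$. Apply Fact 1, with $P$ the law of $\zeta^t$ given $(\mu,f_t)$ and $Q$ its law given $f_t$. The latter is a product measure. Averaging over $(\mu,f_t)$ proves the claim. ∎

***Proof of Theorem IV.1:*** Let $N$ be the least positive integer with $4^N\ge n/\sqrt S$. Set

$$D=\lceil\sqrt{\log n}\,\rceil,\quad q=\lceil n^{1/D}\rceil,\quad K=32^D,\quad A=K2^N,$$

$$r=\big\lceil64K^44^N(N+1)S/n\big\rceil.$$

Then $4^N\le4n/\sqrt S$, $N+1\le\log n$, $4^N\le\min(r,n)$ and $r\le n^2$. We construct a video with entries in $[0,A]$, which is divided by $A$ before it is presented. In the unscaled units, outputs are bounded by $2A$, and the additive term in (3) is $A$.

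*1) One pixel.* We use a Richardson extrapolation identity. Let

$$p(z)=-\sum_{k=1}^{D-1}\frac{(1-z)^k}{k}=\sum_kp_kz^k$$

be the Taylor polynomial of $\log z$ at 1. Since $\log z-\frac12\log z^2=0$,

$$p(z)-\tfrac12p(z^2)=(1-z)^Dh(z)$$

for a polynomial $h(z)=\sum_kh_kz^k$ of degree at most $D-2$. We have $\sum_k|p_k|\le2^D$. Expanding $(1-z)^{-D}$ as a power series then gives $|h_k|\le8^D$.

Let $\zeta=(\ell,\gamma,\beta)$ have independent components. The level $\ell\in\{0,\dots,N\}$ has probability $\pi_\ell\propto4^{-\ell}$, so $\frac344^{-\ell}\le\pi_\ell\le4^{-\ell}$. The variables $\gamma\in\{0,\dots,D-1\}$ and $\beta\in\{0,1\}^D$ are uniform. Writing $|\beta|$ for the number of ones, define a pixel value $F$ and a test value $\omega$ by

$$(F,\omega)=\begin{cases}\Big(2^\ell(\gamma+|\beta|),\ \dfrac{D2^Dh_\gamma(-1)^{|\beta|}}{2^\ell\pi_\ell}\Big),&\ell<N,\\[2ex]\Big(2^N\gamma,\ \dfrac{Dp_\gamma}{2^N\pi_N}\Big),&\ell=N.\end{cases}$$

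Both have magnitude at most $K2^\ell$, and hence second moment at most $K^2(N+1)$. Their generating function telescopes:

$$\mathbb E[\omega z^F]=\sum_{\ell<N}2^{-\ell}\Big(p(z^{2^\ell})-\tfrac12p(z^{2^{\ell+1}})\Big)+2^{-N}p(z^{2^N})=p(z).$$

Put $u(k)=\mathbb E[\omega\mid F=k]$. Comparing coefficients gives $u(k)=0$ for $k\ge D$, and $u(k)=p_k/\Pr(F=k)$ for $k<D$. In the latter case, level 0 alone gives $\Pr(F=k)\ge3/(4D2^D)$. Therefore

$$|u(k)|\le K,\qquad\mathbb E[\omega F]=p'(1)=1. \tag{10}$$

*2) The video.* Scene $j$ consists of independent copies $(\ell_{ji},\gamma_{ji},\beta_{ji})$ of $\zeta$, one for each row $i$. Give the rows distinct addresses $(i_1,\dots,i_D)\in\{1,\dots,q\}^D$.

At time $t$, draw $j=j_t$ and a uniform array $c_t\in\{0,1\}^{D\times q}$. Form $\zeta_i^t$ from entry $i$ of scene $j$ by two changes:

- For each $a\le D$, add $c_t(a,i_a)$ modulo 2 to bit $a$ of $\beta_{ji}$.
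- If $\ell_{ji}=N$, replace $\gamma_{ji}$ by a fresh independent uniform value.

Each $\zeta^t$ has independent coordinates distributed as $\zeta$. Set $M_{it}=F(\zeta_i^t)$ and $W_{it}=\omega(\zeta_i^t)$.

*3) The batch cost.* Let $X^*$ consist of the entries of $M$ at level $N$, and let $L^*=M-X^*$. Within a scene, a column of $L^*$ is a real affine function of $c_t$. Hence $\operatorname{rank}L^*\le r(Dq+1)$. Moreover,

$$\mathbb E\|L^*\|_F^2\le n^2K^2\log n,\qquad \lambda\,\mathbb E\|X^*\|_1\le Kn^{3/2}2^{-N}.$$

Since $r\le CK^4n4^{-N}\log n$, it follows that

$$\mathbb E\,\mathrm{OPT}\le CK^3\sqrt{Dq}\,(\log n)\,n^{3/2}2^{-N}. \tag{11}$$

*4) The norm of $W$.* Given the scenes, the columns $w_t$ are independent and their second moment matrices are diagonal. To see this, fix $j_t$ and two distinct rows. If both have level below $N$, their addresses differ, so the product of their test values contains a uniform sign. A row at level $N$ has an independent test value of mean zero, because $p(1)=0$.

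The variables $4^{\ell_{ji}}$ are independent, are at most $\min(r,n)$, and have mean at most $\log n$. Let $Y$ be their average over $i$ for fixed $j$, or over $j$ for fixed $i$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^Y\le n^2$. All these averages are therefore at most $8\log n$, except with probability $2n^{-4}$.

For such scenes, Fact 2 applies with $R=8K^2n\log n$ and $u=6\log n$. Thus

$$\Pr\big(\|W\|>7K\sqrt n\log n\big)\le n^{-3}. \tag{12}$$

*5) The online cost.* Apply Lemma C.1 with

$$\psi(x,\zeta)=\theta x\big(\omega-u(F)\big),\qquad\theta^{-1}=16A^2K^2(N+1).$$

For $|x|\le2A$ we have $|\psi|\le1$, and $\psi$ has mean zero given $F$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\Lambda(x,k)\le4\theta^2A^2\,\mathbb E[\omega^2\mid F=k]$. Hence

$$\mathbb E\sum_i\hat X_{it}\big(W_{it}-u(M_{it})\big)\le\frac S{r\theta}+4\theta A^2nK^2(N+1)\le\frac n2.$$

Summing over $t$ and using (10),

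$$\mathbb E\langle W,M-\hat X\rangle\ge n^2/2-K\,\mathbb E\|\hat X\|_1.$$

The inner product never exceeds $3A^2n^2\le n^3$. By (12), its expectation is therefore at most $7K\sqrt n\,(\log n)\,\mathbb E\|M-\hat X\|_*+1$. Combining the two estimates,

$$\mathbb E\,H(M,\hat X)\ge\frac{n^{3/2}}{15K\log n}.$$

The additive term $A$ is negligible in comparison. Together with (11), this gives

$$\rho\ge\frac{c\,2^N}{K^4\sqrt{Dq}\,\log^2n}\ge(n^2/S)^{1/4}e^{-C\sqrt{\log n}}.\qquad∎$$

## Appendix D: Lower Bound for Unrestricted Outputs

***Proof of Theorem IV.2:*** Let $\kappa=(8S/n^2)^{1/5}$ and $r=\lceil n\kappa^3\rceil$. Then $\kappa\ge n^{-1/5}$, and $\kappa$ is at most a small constant.

*1) The video.* Each scene has independent entries, equal to $0$ with probability $1-\kappa$ and to a uniform sign otherwise. Column $t$ of $L^*$ is scene $j_t$. Obtain $M$ by reversing the sign of each nonzero entry of $L^*$ independently with probability $\kappa$.

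Let $\mathcal F$ be the set of reversed entries, and let $X^*=M-L^*$, which is admissible. Then

$$\mathbb E|\mathcal F|=\kappa^2n^2,\qquad\mathbb E\|L^*\|_*\le n\sqrt{r\kappa}\le2\kappa^2n^{3/2},\qquad\mathbb E\,\mathrm{OPT}\le4\kappa^2n^{3/2}.$$

Put $E=\hat X-X^*$ and $\varphi(y)=\min(|y|,1)$. Since $|X^*_{it}|=2$ on $\mathcal F$,

$$|\mathcal F|\le\sum_{\mathcal F}\varphi(\hat X_{it})+\sum_{\mathcal F}\varphi(E_{it}). \tag{13}$$

*2) The first sum.* Let $\zeta$ record a scene entry and whether it is reversed. Given a nonzero observed value, reversal has probability $\kappa$, by sign symmetry. Apply Lemma C.1 with $\psi=\varphi(x)\mathbf 1\{\text{reversed}\}$. Then $\Lambda(x,k)\le2\kappa|x|$, and so

$$\mathbb E\sum_{\mathcal F}\varphi(\hat X_{it})\le\kappa^2n^2/8+2\kappa\,\mathbb E\|\hat X\|_1.$$

*3) The second sum.* Let $\xi$ be the indicator matrix of $\mathcal F$. Each column sum of $\xi$ is binomial with parameters $(n,\kappa^2)$. Given the scenes, the sum of row $i$ is binomial with parameters $(n,\kappa\alpha_i)$, where $\alpha_i$ is the fraction of scenes that are nonzero in row $i$.

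Since $r\kappa\ge n^{1/5}$, scalar Chernoff bounds show that all row and column sums are at most $4\kappa^2n$, except with probability $Cn\,e^{-cn^{1/5}}$. By Fact 3, the randomly signed matrix $\xi$ has expected operator norm at most $C\kappa\sqrt n$.

Let $\Omega$ be the support of $M$. Conditionally on $\Omega$, Fact 4 applies. Duality of the nuclear and operator norms then gives, for every $a\ge0$,

$$\mathbb E\sup_{\|Y\|_*\le a}\ \sum_\Omega(\xi_{it}-\kappa)\varphi(Y_{it})\le Ca\kappa\sqrt n.$$

Take $a=32\,\mathbb E\|E\|_*$. The event $\|E\|_*>a$ has probability at most $1/32$. The binomial column sums give $\mathbb E|\mathcal F|^2\le2\kappa^4n^4$. By Cauchy–Schwarz, this event contributes at most $\kappa^2n^2/4$ to the expectation of the second sum in (13). Therefore

$$\mathbb E\sum_{\mathcal F}\varphi(E_{it})\le\kappa^2n^2/4+\kappa\,\mathbb E\|E\|_1+C\kappa\sqrt n\,\mathbb E\|E\|_*.$$

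*4) Combining the bounds.* We have $\|E\|_1\le\|\hat X\|_1+2|\mathcal F|$ and $\|E\|_*\le\|M-\hat X\|_*+\|L^*\|_*$. Taking expectations in (13) yields

$$(5/8-C\kappa)\,\kappa^2n^2\le C\kappa\sqrt n\ \mathbb E\,H(M,\hat X).$$

Hence $\mathbb E\,H(M,\hat X)\ge c\kappa n^{3/2}$. Comparing with $\mathbb E\,\mathrm{OPT}$ gives $\rho\ge c/\kappa$, as claimed. ∎
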